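\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbf R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\Id}{{\rm Id}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Isodiametric bounds for distance moments]
{Isodiametric bounds for distance moments of order at least $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim and McCann showed that, under the constraint that its support have diameter at most one, a probability measure on $\R^n$ has the largest variance when it is uniform on the vertices of a unit simplex. We prove that in every dimension these measures are the only maximizers of the mean of $|x-y|^p$ under the same constraint, for all $p\ge 4/3$. The variance bound covers $p\ge2$. As a consequence, the Lim--McCann bound on recentered moments and Jung's theorem hold, with the same radius, for images of such measures and sets under maps satisfying $|\Phi(x)-\Phi(y)|\le|x-y|^{2/3}$, whatever the dimension of the Euclidean target.

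For $n\ge2$ and $p>0$ we also show that the simplex is a local maximizer in the weak topology if and only if $p\ge p_n:=2/\log_2(2+\sqrt{2+2/n})$. These thresholds increase to $1.1289\ldots$. Global optimality for $p_n\le p<4/3$ is not decided here.
\end{abstract}
\maketitle

\noindent\emph{MSC2020 Classification 52A40, 60E15, 31B15, 49Q10}

\section{Introduction}

The subject of this article is how widely a random vector can be dispersed when its range has a given diameter. Write $\cP(K)$ for the Borel probability measures on $K\subseteq\R^n$, and $\cD_n$ for those $\mu\in\cP(\R^n)$ with $\diam(\spt\mu)\le1$. For $p>0$, the $p$-th \emph{distance moment} of $\mu$ is
\begin{equation}\label{Ep}
E_p(\mu):=\iint|x-y|^p\,d\mu(x)\,d\mu(y),
\end{equation}
so that $E_2(\mu)=2\Var(\mu)$ is twice the variance. A \emph{unit $n$-simplex} is the convex hull of $n+1$ points at mutual distance one. Its circumradius is $r_n:=\sqrt{\frac n{2n+2}}$. We call $\mu\in\cP(\R^n)$ a \emph{balanced simplex of diameter $d$} if it is uniform on $n+1$ points at mutual distance $d$.

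The isodiametric variance bound of Lim and McCann \cite[Theorem 1.10]{LM} states that
\begin{equation}\label{LMbound}
E_2(\mu)\le\frac n{n+1}\qquad\text{for all }\mu\in\cD_n,
\end{equation}
with equality only for balanced simplices of unit diameter. On $\cD_n$ the moment $E_p$ is nonincreasing in $p$. Thus \eqref{LMbound} passes at once to $p>2$, whereas the same bound for any $p<2$ is a stronger assertion. It is also of a different nature: for $p<2$, spreading an atom over a distance $\delta$ gains an amount of order $\delta^p\gg\delta^2$. Our first result says that the simplex nevertheless remains optimal, on a range of exponents which does not shrink as the dimension grows.

\begin{theorem}[Isodiametric bounds below the quadratic exponent]\label{T:main}
Let $n\ge1$, $d>0$, and let $\mu\in\cP(\R^n)$ satisfy $\diam(\spt\mu)\le d$.

\noindent{\rm(a)} For every $p\ge4/3$,
\begin{equation}\label{main}
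E_p(\mu)\le\frac n{n+1}\,d^p.
\end{equation}

\noindent{\rm(b)} The variance satisfies
\begin{equation}\label{remainder}
\Var(\mu)+\frac15\iint|x-y|\,\big(d-|x-y|\big)\,d\mu(x)\,d\mu(y)\le r_n^2d^2.
\end{equation}
In each case, equality holds if and only if $\mu$ is a balanced simplex of diameter $d$.
\end{theorem}

\begin{remark}[The remainder is optimal up to a factor of five]
Take $n=d=1$. Suppose that \eqref{remainder} holds for all $\mu\in\cD_1$ with the remainder $\iint\gamma(|x-y|)\,d\mu\,d\mu$, where $\gamma\ge0$. The measure $\frac{1-\epsilon}2(\delta_0+\delta_1)+\epsilon\delta_r$ has variance $\frac14-\epsilon r(1-r)+O(\epsilon^2)$ and remainder at least $\epsilon(1-\epsilon)\gamma(r)$. Hence every nonnegative remainder of this form which is valid in all dimensions has $\gamma(r)\le r(1-r)$.
\end{remark}

\begin{example}[Capacities and finite configurations]\label{E:cap}
(a) For $q<0$, the Riesz capacity of a compact set $K\subseteq\R^n$ is ${\rm Cap}_q(K):=\max_{\mu\in\cP(K)}E_{|q|}(\mu)^{1/|q|}$. If $q\le-4/3$ and $K$ has more than one point, then \eqref{main} gives
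$$
{\rm Cap}_q(K)\le\Big(\frac n{n+1}\Big)^{1/|q|}\diam K.
$$
Equality holds exactly when $K$ contains $n+1$ points at mutual distance $\diam K$.

(b) If $x_1,\dots,x_N\in\R^n$ are at mutual distances at most one and $p\ge4/3$, then $\sum_{i<j}|x_i-x_j|^p\le r_n^2N^2$. This is sharp when $n+1$ divides $N$, repeated points being allowed.
\end{example}

Lim and McCann formulate their theorem for recentered moments. Given a convex and strictly increasing $v:[0,\infty)\to[0,\infty)$, set $V(z)=v(|z|)$ and
$$
\Var_V(\sigma):=\inf_{o\in\R^m}\int V(z-o)\,d\sigma(z),\qquad\sigma\in\cP(\R^m).
$$
They prove $\Var_V(\mu)\le v(r_n)$ on $\cD_n$, and deduce the theorem of Jung \cite{Jung} that a set of unit diameter in $\R^n$ fits in a ball of radius $r_n$. Both statements are the case $\Phi(x)=x$ of the next result. Here $\Phi_\#\mu$ is the image of $\mu$ under $\Phi$, and $v'_\pm$ are the one-sided derivatives of $v$.

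\begin{theorem}[Enclosing balls and recentered moments of H\"older images]\label{T:Holder}
Let $n,m\ge1$. Let $K\subseteq\R^n$ be nonempty and compact with $\diam K\le1$, and let $\Phi:K\to\R^m$ satisfy $|\Phi(x)-\Phi(y)|\le|x-y|^{2/3}$ for all $x,y\in K$.

\noindent{\rm(a)} The set $\Phi(K)$ lies in a closed ball of radius $r_n$. If no smaller ball contains it, there are $x_0,\dots,x_n\in K$ with
\begin{equation}\label{both}
|x_i-x_j|=|\Phi(x_i)-\Phi(x_j)|=1\qquad\text{for all }i\ne j.
\end{equation}

\noindent{\rm(b)} For $V$ as above and $\mu\in\cP(K)$ we have $\Var_V(\Phi_\#\mu)\le v(r_n)$. Equality holds if and only if $\mu=\sum_{i=0}^nm_i\delta_{x_i}$, where the points satisfy \eqref{both} and
\begin{equation}\label{masses}
v'_-(r_n)\max_im_i\le v'_+(r_n)\min_im_i.
\end{equation}
\end{theorem}

If $v$ is differentiable at $r_n$, then \eqref{masses} says that the masses are equal, which is the equality case given in \cite{LM}. That proviso is needed: a corner of $v$ at $r_n$ allows unequal masses.

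\subsection{The exponent at which simplices lose local optimality}

Inequality \eqref{main} cannot hold for all $p>0$. For competitors close to a simplex we find the exact point of failure. Set
\begin{equation}\label{pn}
p_n:=\frac2{\log_2\big(2+\sqrt{2+2/n}\,\big)}.
\end{equation}
Thus $p_1=1$, $p_2\approx1.053$, $p_3\approx1.075$, and $p_n$ increases to $1.1289\ldots$.

\begin{theorem}[Sharp threshold for local optimality]\label{T:local}
Let $n\ge2$ and let $\nu\in\cD_n$ be a balanced simplex of unit diameter. Give $\cD_n$ the topology of weak convergence.

\noindent{\rm(a)} If $p\ge p_n$, then $E_p\le\frac n{n+1}$ on a neighbourhood of $\nu$ in $\cD_n$, with equality only at balanced simplices of unit diameter.

\noindent{\rm(b)} If $0<p<p_n$, every neighbourhood of $\nu$ in $\cD_n$ contains a measure with $E_p>\frac n{n+1}$.
\end{theorem}

\begin{remark}[The remaining range]
For $n\ge2$, the least exponent for which \eqref{main} holds therefore lies in $[p_n,4/3]$. We expect it to be $p_n$, but do not prove this. Similarly, the exponent $2/3$ in Theorem~\ref{T:Holder} cannot be replaced by $p/2$ with $p<p_n$. Indeed, the competitors constructed for Theorem~\ref{T:local}(b) have finite support, and a finite subset of $\R^n$ with the metric $|x-y|^{p/2}$ embeds isometrically in a Euclidean space \cite{Schoenberg}.
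\end{remark}

\subsection{Earlier work}

For $p=2$, Example~\ref{E:cap}(b) goes back to Witsenhausen \cite{Witsenhausen}. The range $p\ge2$ of \eqref{main} is \cite[Corollary 2.2]{LM2}. Clark and Laugesen \cite[Proposition 16]{CL} gave another proof, in the language of Example~\ref{E:cap}(a). It rests on Bj\"orck's theorem \cite{Bjorck} that for $p>2$ a maximizer has at most $n+1$ points in its support. Pass \cite{Pass} extended the relation between variance and enclosing balls to metric spaces. For $0<p<2$, the papers \cite{CL,Fan} compare simplices with balls and other particular sets, and Finch \cite{Finch} studies $E_1$ on the Reuleaux triangle. For singular kernels see \cite{BCH}. We know of no earlier proof of \eqref{main} in all dimensions for any $p<2$.

The closest tool is due to Davies, Lim and McCann \cite[Theorem 1.1]{DLM}. Their solution of the quartic--quadratic interaction problem gives
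\begin{equation}\label{quartic}
\iint(1-|x-y|^2)^2\,d\mu(x)\,d\mu(y)\ge\frac1{n+1}.
\end{equation}
This adds the remainder $\gamma(r)=\frac12r^2(1-r^2)$ to the variance bound. It does not reach any $p<2$, since $1-r^p<(1-r^2)^2$ for small $r>0$. Our proof starts from their expansion of \eqref{quartic} in second moments. We also optimize the masses first, as in Motzkin and Straus \cite{MS}, and use an inequality for triples of points, a device familiar from other energy problems \cite{CW}.

Theorem~\ref{T:local} depends on a bound for the potential of a simplex, Proposition~\ref{P:Reuleaux}. That bound is known for $p\ge2$ \cite[Lemma 3.4]{LM2}. In the plane, $p_2$ was identified in \cite[\S5]{Dim} as the threshold for the vertices of the Reuleaux triangle to carry its equilibrium measure.

\subsection{Plan of the paper}

Section~\ref{S:global} proves Theorem~\ref{T:main}. Section~\ref{S:local} studies the potential of a simplex, proves Theorem~\ref{T:local}, and ends with the proof of Theorem~\ref{T:Holder}.

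\section{A three-point inequality and the global bound}\label{S:global}

In this section we derive both parts of Theorem~\ref{T:main} from a bound for the single kernel
$$
\phi(r):=\max\Big\{r^{4/3},\ \frac{2r+3r^2}5\Big\},\qquad0\le r\le1.
$$
Note that $r^2\le\phi(r)\le1$ and $\phi(0)=0$.

\begin{proposition}[A kernel maximized only by simplices]\label{P:kernel}
If $\mu\in\cD_n$ and $\iint\phi(|x-y|)\,d\mu(x)\,d\mu(y)\ge\frac n{n+1}$, then $\mu$ is a balanced simplex of unit diameter.
\end{proposition}

The idea is as follows. The kernel $1-\phi$ falls below the kernel of \eqref{quartic} at short distances and exceeds it at long ones. A measure which nearly saturates \eqref{quartic} is nearly isotropic. So for two nearby points $x,x'$ of its support, it must have mass at points $y$ displaced from them in the direction of $\pm(x-x')$. The distances from such a $y$ to $x$ and $x'$ differ, and neither exceeds one, so one of them is less than one. The surplus at that distance pays for the deficit of the pair $x,x'$.

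To keep the accounts we use the functions
\begin{align*}
f(r)&:=1-\phi(r),&\psi(r)&:=f(r)\Big(1+\frac{27}{28}k(r)\Big)-(1-r^2)^2,\\
k(r)&:=\frac49\,r\,(1-2r)_+,&\omega(t)&:=\min\Big\{\frac{|t|}6,\frac1{36}\Big\}.
\end{align*}
The weight $k$ is defined for all $r\ge0$ and is $\frac49$-Lipschitz. It increases to its maximum $k(\frac14)=\frac1{18}$ and is nonincreasing thereafter. Also $k(r)/r$ is nonincreasing. The function $\omega$ is even and subadditive on $\R$.

\begin{lemma}[Lower bounds for $\psi$]\label{L:psi}
We have
\begin{align}
\psi(r)&\ge\tfrac19r^2+\tfrac1{648}\phi(r)&&\text{on }[0,\tfrac9{10}],\label{psi1}\\
\psi(r)&\ge\tfrac{74}{81}(1-r)&&\text{on }[\tfrac9{10},1],\label{psi2}\\
\psi(r)&\ge\tfrac{37}{18}\,k(1-r)&&\text{on }[0,1],\label{psi3}\\
\psi(r)&\ge\tfrac{37}{18}\,k\big(\min\{\tfrac14,\tfrac{1-r^2}{\sqrt2}\}\big)&&\text{on }[\tfrac34,1].\label{psi4}
\end{align}
In particular $\psi\ge0$ on $[0,1]$, and $\psi>0$ on $(0,1)$.
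\end{lemma}

\begin{proof}
Suppose first that $r\le\frac12$. Then
$$
\psi-\tfrac19r^2-\tfrac1{648}\phi=\tfrac37r+\tfrac{65}{63}r^2-r^4-\big(\tfrac{649}{648}+\tfrac37r-\tfrac67r^2\big)\phi,
$$
and the expression in parentheses is positive. If $A\ge\frac25$, $B\ge\frac35$ and $27A^2B\ge4$, then $\phi(r)\le r(A+Br)$, by the arithmetic--geometric mean inequality for $\frac A2,\frac A2,Br$. The right side above is then at least $rP(r)$, where
$$
P(r)=\big(\tfrac37-\tfrac{649}{648}A\big)+\big(\tfrac{65}{63}-\tfrac37A-\tfrac{649}{648}B\big)r+\big(\tfrac67A-\tfrac37B\big)r^2-\big(1-\tfrac67B\big)r^3.
$$
On $[0,0.3]$ choose $(A,B)=(\frac5{12},\frac67)$. Rounding the coefficients down,
$$
P(r)\ge0.0112-0.0053r-0.0103r^2-0.2654r^3.
$$
This cubic is decreasing and exceeds $0.001$ at $r=0.3$. On $[0.3,0.5]$ choose $(A,B)=(\frac7{15},\frac{100}{147})$, which gives
$$
P(r)\ge-0.039+0.150r+0.108r^2-0.417r^3.
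$$
This cubic is concave on $[0.3,0.5]$ and exceeds $0.004$ at both ends. So \eqref{psi1} holds for $r\le\frac12$. So does \eqref{psi3}, whose right side vanishes there.

Now let $r\ge\frac12$. Then $k(r)=0$. Also $\phi(r)=r^{4/3}$, because the concave function $r^{1/3}-(2+3r)/5$ is nonnegative at $\frac12$ and $1$. Thus \eqref{psi1} reads
$$
r^2+\tfrac{649}{648}r^{-2/3}\le\tfrac{17}9=1.888\ldots.
$$
The left side is convex, is less than $1.84$ at $r=\frac12$, and is less than $1.885$ at $r=\frac9{10}$. This completes the proof of \eqref{psi1}.

Put $b=1-r^2$. The Taylor coefficients of $1-(1-b)^{2/3}$ are nonnegative, so
\begin{equation}\label{Taylor}
\psi(r)=1-(1-b)^{2/3}-b^2\ge Q(b)+\tfrac4{81}b^3,\qquad Q(b):=\tfrac23b-\tfrac89b^2.
\end{equation}
We have $Q(b)=\frac29(1-r)(1+r)(4r^2-1)$, and $(1+r)(4r^2-1)\ge4.256>\frac{37}9$ for $r\ge\frac9{10}$. This gives \eqref{psi2}. With $z=2r-1\ge0$, expanding \eqref{Taylor} gives
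$$
\psi(r)-\tfrac{37}{18}k(1-r)\ge\tfrac{1-r}{648}\big(27-187z+342z^2+82z^3+7z^4+z^5\big).
$$
Since $187^2<4\cdot27\cdot342$, we obtain \eqref{psi3}.

Finally let $r\ge\frac34$, so that $b\le\frac7{16}$. If $b/\sqrt2\le\frac14$, the right side of \eqref{psi4} is $\frac{74}{81}(b/\sqrt2-b^2)$. This is at most $Q(b)$, by comparison of coefficients. Otherwise $|b-\frac38|\le\frac1{16}$, and
\[
Q(b)=\tfrac18-\tfrac89(b-\tfrac38)^2\ge\tfrac{35}{288}>\tfrac{37}{324}=\tfrac{37}{18}k(\tfrac14).\qedhere
\]
\end{proof}

In the next lemma, $\delta$, $r$ and $s$ will be the sides of a triangle.

\begin{lemma}[Three-point inequality]\label{L:three}
Let $r,s\in[0,1]$ and $\delta>0$ satisfy $|r-s|\le\delta$, and let $|t|\le\min\{1,|r^2-s^2|/(\sqrt2\,\delta)\}$. Then
\begin{equation}\label{three}
2k(\delta)\Big[t^2+\omega(t)-\frac{f(r)+f(s)}{72}\Big]\le\psi(r)+\psi(s).
\end{equation}
\end{lemma}

\begin{proof}
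By symmetry assume $r\le s$. We have $t^2\le\frac12(r+s)^2\le r^2+s^2$ and $\omega\le\frac1{36}$. So the bracket is at most $r^2+s^2+\frac1{72}(\phi(r)+\phi(s))$. Since $2k\le\frac19$, the case $s\le\frac9{10}$ follows from \eqref{psi1}.

Let $s>\frac9{10}$. We use instead $t^2+\omega(t)\le\frac{37}{36}|t|$. This is clear for $|t|\le\frac16$, and otherwise amounts to $(|t|-1)(|t|-\frac1{36})\le0$. Thus the left side of \eqref{three} is at most $\frac{37}{18}k(\delta)|t|$.

If $r\le\frac34$, then $\delta+1-s\ge1-r\ge\frac14$. Hence
$$
k(\delta)\le k(\delta+1-s)+\tfrac49(1-s)\le k(1-r)+\tfrac49(1-s),
$$
and we conclude by \eqref{psi3} and \eqref{psi2}.

If $r>\frac34$, put $\delta_0=(1-r^2)/\sqrt2$, so that $|t|\le\min\{1,\delta_0/\delta\}$. Since $k(\delta)/\delta$ is nonincreasing,
$$
k(\delta)|t|\le k(\min\{\delta,\delta_0\})\le k(\min\{\tfrac14,\delta_0\}).
$$
We conclude by \eqref{psi4} and $\psi(s)\ge0$.
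\end{proof}

\begin{proof}[Proof of Proposition \ref{P:kernel}]
Let $\mu_0$ satisfy the hypothesis and put $K=\spt\mu_0$. By weak compactness, $\iint f(|x-y|)\,d\mu\,d\mu$ attains its minimum over $\cP(K)$. The minimum is positive, because $f$ is continuous and nonnegative with $f(0)=1$. Call it $1/M$; by hypothesis $M\ge n+1\ge2$. We show that $M=n+1$ and that every minimizer $\mu$ is a balanced simplex of unit diameter. This suffices, since $\mu_0$ is then itself a minimizer.

\smallskip
\noindent\emph{Step 1: normalization.}
Translate so that the minimizer $\mu$ has mean zero, and put $X=\spt\mu$ and $w=M\mu$. Varying $\mu$ towards $\delta_x$ shows that $\int f(|x-y|)\,dw(y)\ge1$ for $x\in K$. This continuous function of $x$ has $\mu$-average one, so
\begin{equation}\label{EL}
\int f(|x-y|)\,dw(y)=1\qquad\text{for all }x\in X.
\end{equation}
Consequently both marginals of the measure
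$$
d\pi(x,x'):=f(|x-x'|)\,dw(x)\,dw(x')
$$
equal $w$. Since $f(r)\le1-r^2$, \eqref{EL} gives $1-|x|^2-\Var(\mu)\ge1/M$ on $X$. Averaging shows that $\beta:=1-2\Var(\mu)-1/M$ is nonnegative, and the same pointwise inequality can be written
\begin{equation}\label{radius}
2|x|^2+1/M\le1+\beta\qquad\text{for all }x\in X.
\end{equation}

\smallskip
\noindent\emph{Step 2: second moments.}
Let $S=2\int x\otimes x\,dw(x)$, so that $\tr S=M-1-M\beta$. With $\|\cdot\|$ the Hilbert--Schmidt norm, set
$$
\Delta:=M^2\beta^2+\|\Id-S\|^2.
$$
The function $1-|x-y|^2$ is the sum of $1-|x|^2-|y|^2$ and $2x\cdot y$, which are orthogonal in $L^2(w\otimes w)$. Applying Jensen's inequality to the first of them,
$$
\iint(1-|x-y|^2)^2\,dw\,dw\ge(1+M\beta)^2+\|S\|^2=2M-(n+1)+\Delta.
$$
Put $H:=\int k(|x-x'|)\,d\pi$. The total mass of $\pi$ is $M$, so $H\le M/18$, and the definition of $\psi$ gives
\begin{equation}\label{upper}
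\iint\psi(|x-y|)\,dw\,dw+\Delta\le n+1-M+\frac{27}{28}H.
\end{equation}
We next bound the left side of \eqref{upper} from below by a larger multiple of $H$.

\smallskip
\noindent\emph{Step 3: an affine function for each pair.}
Given distinct $x,x'\in X$, put
$$
\delta=|x-x'|,\qquad u=\frac{x-x'}\delta,\qquad c=\frac{x+x'}2,\qquad\tau=\sqrt2\,u\cdot c,
$$
and define
$$
e=e_{xx'}:=\frac u{\sqrt{(1+\beta)(1+M\tau^2)}},\qquad t(y)=t_{xx'}(y):=\sqrt2\,e\cdot(y-c).
$$
For $x=x'$ set $e=0$ and $t=0$; such pairs will not contribute, since $k(0)=0$. Note that $|e|\le1$. The Cauchy--Schwarz inequality gives
$$
(\sqrt2\,u\cdot y-\tau)^2\le(2|y|^2+1/M)(1+M\tau^2).
$$
Moreover $|y-x'|^2-|y-x|^2=2\delta\,u\cdot(y-c)$. Together with \eqref{radius}, these show that
\begin{equation}\label{tbound}
|t(y)|\le\min\bigg\{1,\ \frac{\big||y-x|^2-|y-x'|^2\big|}{\sqrt2\,\delta}\bigg\}\qquad\text{for all }y\in X.
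\end{equation}
Since $w$ has mean zero,
$$
\int t^2\,dw=\frac{u\cdot Su+M\tau^2}{(1+\beta)(1+M\tau^2)}=\frac1{1+\beta}-e\cdot(\Id-S)e.
$$
Hence $1\le\int t^2\,dw+\beta+e\cdot(\Id-S)e$. Multiply by $k=k(|x-x'|)$ and integrate against $\pi$. In terms of the matrix $N:=\int k\,e\otimes e\,d\pi$, we get
\begin{align}
H&\le\iint k\,t^2\,dw\,d\pi+\beta H+\tr\big(N(\Id-S)\big)\nonumber\\
&\le\iint k\,t^2\,dw\,d\pi+\Delta+\frac{H^2}{4M^2}+\frac14\|N\|^2.\label{Hbound}
\end{align}
Here and below $dw\,d\pi$ stands for $dw(y)\,d\pi(x,x')$.

\smallskip
\noindent\emph{Step 4: the error terms.}
From $H\le M/18$ and $M\ge2$ we get $H^2/(4M^2)\le H/144$. To bound $\|N\|^2$, fix $x\ne x'$ and the corresponding $e$ and $t$. For distinct $y,y'\in X$,
$$
(e\cdot e_{yy'})^2\le|e\cdot e_{yy'}|\le\min\bigg\{1,\ \frac{|t(y)-t(y')|}{\sqrt2\,|y-y'|}\bigg\}.
$$
Since $k(r)\le\min\{\frac1{18},\frac49r\}$ and $\frac4{9\sqrt2}<\frac13$, it follows that
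$$
k(|y-y'|)\,(e\cdot e_{yy'})^2\le2\omega\big(t(y)-t(y')\big)\le2\omega(t(y))+2\omega(t(y')).
$$
Integrating against $d\pi(y,y')$, whose marginals are $w$, gives $e\cdot Ne\le4\int\omega(t)\,dw$. Therefore
$$
\frac14\|N\|^2=\frac14\int k\;e\cdot Ne\,d\pi\le\iint k\,\omega(t)\,dw\,d\pi,
$$
and \eqref{Hbound} becomes
\begin{equation}\label{Hbound2}
\frac{143}{144}H\le\Delta+\iint k\,\big[t^2+\omega(t)\big]\,dw\,d\pi.
\end{equation}

\smallskip
\noindent\emph{Step 5: conclusion.}
By \eqref{tbound}, Lemma~\ref{L:three} applies with $r=|y-x|$ and $s=|y-x'|$. Integrate it against $dw\,d\pi$. Using \eqref{EL} on the left and the marginals of $\pi$ on the right, we find
$$
\iint k\,\big[t^2+\omega(t)\big]\,dw\,d\pi-\frac H{36}\le\iint\psi(|x-y|)\,dw\,dw.
$$
With \eqref{Hbound2}, this shows that the left side of \eqref{upper} is at least $\frac{139}{144}H$. Thus
$$
n+1-M\ge\Big(\frac{139}{144}-\frac{27}{28}\Big)H=\frac H{1008}.
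$$
As $M\ge n+1$, we must have $M=n+1$ and $H=0$. Now \eqref{upper} forces $\iint\psi(|x-y|)\,dw\,dw=0$. Since $\psi$ is continuous and positive on $(0,1)$, distinct points of $X$ are at distance one. By \eqref{EL} each of them has $w$-mass one, so there are exactly $M=n+1$ of them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
By scaling take $d=1$. On $[0,1]$ we have $r^p\le\phi(r)$ for $p\ge4/3$, and $r^2+\frac25r(1-r)\le\phi(r)$. So the left side of \eqref{main}, and twice the left side of \eqref{remainder}, are at most $\iint\phi(|x-y|)\,d\mu\,d\mu$. By Proposition~\ref{P:kernel} this is less than $\frac n{n+1}=2r_n^2$ unless $\mu$ is a balanced simplex of unit diameter. For such $\mu$, equality holds in \eqref{main} and \eqref{remainder}.
\end{proof}

\section{Reuleaux simplices and the local threshold}\label{S:local}

This section proves Theorems~\ref{T:local} and~\ref{T:Holder}. Let $x_0,\dots,x_n\in\R^n$ be the vertices of a unit $n$-simplex, and let $\nu$ be the uniform measure on them. The points that can be added to $\spt\nu$ without increasing its diameter form the \emph{Reuleaux simplex}
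$$
\Omega:=\{x\in\R^n:|x-x_i|\le1\text{ for }i=0,\dots,n\}.
$$
We first decide when $\nu$ maximizes $E_p$ on $\cP(\Omega)$. We then show that a measure of $\cD_n$ close to $\nu$ can be moved into some Reuleaux simplex without decreasing $E_{p_n}$.

\begin{proposition}[The potential of a simplex at the critical exponent]\label{P:Reuleaux}
Let $n\ge1$ and $p=p_n$.

\noindent{\rm(a)} Every $x\in\Omega$ satisfies $\sum_{i=0}^n|x-x_i|^p\le n$.

\noindent{\rm(b)} Every $\mu\in\cP(\Omega)$ other than $\nu$ satisfies $E_p(\mu)<\frac n{n+1}$.
\end{proposition}

\begin{proof}
(a) Place the centroid at the origin. Then $|x_i|=r_n$ and $2\sum x_i\otimes x_i=\Id$. The numbers $a_i:=1-|x-x_i|^2\in[0,1]$ have sum $\Sigma=(n+1)(1-r_n^2-|x|^2)$, and $\sum a_i^2=\Sigma^2/(n+1)+2|x|^2$. Eliminating $|x|^2$ shows that
\begin{equation}\label{relation}
\sum a_i^2\ge1+\frac{(\sum a_i-1)^2}{n+1}
\end{equation}
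holds, in fact with equality. Let $F(a)=1-(1-a)^{p/2}$. It suffices to show that every finite list in $[0,1]$ satisfying the inequality \eqref{relation} has $\sum F(a_i)\ge1$. We keep $n$ fixed and use induction on the number of nonzero entries. Note that \eqref{relation} implies $\sum a_i\ge\sum a_i^2\ge1$.

Suppose there are at most two nonzero entries, and write the list as $1-r^2,1-s^2$ with $0\le r\le s$. Then $r^2+s^2\le1$, and \eqref{relation} reads $\frac n{n+1}(1-r^2-s^2)^2\ge2r^2s^2$. By \eqref{pn}, with $q:=2/p\in[1,2]$, this is
\begin{equation}\label{arc}
r^2+s^2+(2^q-2)\,rs\le1.
\end{equation}
We need $r^p+s^p\le1$, which is clear if $r=0$. Otherwise it follows from \eqref{arc} by taking $z=(r/s)^p$ in the elementary inequality (cf.~\cite{Jameson})
$$
G(z):=z^{-q/2}\big[(1+z)^q-1-z^q\big]\le2^q-2=G(1),\qquad0<z\le1.
$$
To check this inequality, note that $G'(z)=\frac q2z^{-1-q/2}\big[1-z^q-(1-z)(1+z)^{q-1}\big]$. The bracket is concave in $q$ and vanishes at $q=1$ and $q=2$, so $G'\ge0$.

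For the inductive step we use that $F(a)/a^2$ is nonincreasing on $(0,\frac89]$. Indeed, with $\xi=1/(1-a)\in(1,9]$ and $\theta=p/2\ge\frac12$, the inequality $aF'(a)\le2F(a)$ reads $\xi-1\le2(\xi^\theta-1)/\theta$. The right side increases with $\theta$, and at $\theta=\frac12$ the inequality says $\sqrt\xi+1\le4$. It follows that
\begin{equation}\label{merge}
F(a)+F(b)\ge F\big(\sqrt{a^2+b^2}\,\big)\qquad\text{if }a,b\ge0\text{ and }\sqrt{a^2+b^2}\le\tfrac89.
\end{equation}
Let $a_0\ge a_1\ge a_2>0$ be three entries of the list. If $\sqrt{a_1^2+a_2^2}\le\frac89$, replace $a_1$ and $a_2$ by this single number. The sum of squares is unchanged, while the sum decreases but stays at least one. So \eqref{relation} persists, and we conclude by \eqref{merge} and induction. Otherwise $a_0\ge a_1>\frac8{9\sqrt2}>\frac59$. Decreasing $a_1,a_2$ until $\sqrt{a_1^2+a_2^2}=\frac89$, and using \eqref{merge} and $F(a)\ge1-\sqrt{1-a}$, we get
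$$
\sum F(a_i)\ge F(\tfrac59)+F(\tfrac89)\ge\tfrac13+\tfrac23=1.
$$

(b) For $0<p<2$, the quadratic form \eqref{Ep} is strictly negative on nonzero, compactly supported signed measures of total mass zero \cite{Bjorck}. Hence, by (a),
\[
E_p(\mu)<2\iint|x-y|^p\,d\mu(x)\,d\nu(y)-E_p(\nu)\le\frac n{n+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:local}]
(a) By monotonicity in $p$ we may take $p=p_n$, which lies in $(1,2)$ since $n\ge2$. Below, $C$ denotes various constants depending only on $n$, and $\rho\in(0,\frac14)$ is small depending only on $n$. Let $B_i$ be the open ball of radius $\rho$ about $x_i$. The conditions $\mu(B_i)>\frac{1-\rho}{n+1}$, $i=0,\dots,n$, define a neighbourhood of $\nu$ in $\cD_n$.

For $\mu$ in this neighbourhood, let $\mu_i$ be its normalized restriction to $B_i$. Let $c_i\in B_i$ be the mean of $\mu_i$, and set
$$
D_i:=\int|x-c_i|\,d\mu_i,\qquad L:=\sum_{i\ne j}\iint(1-|x-y|^2)\,d\mu_i(x)\,d\mu_j(y).
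$$
Then $0\le L\le C\rho$ and $\Var(\mu_i)\le2\rho D_i$.

We first show that $L$ controls the geometry. By the diameter constraint,
$$
g_j(x):=\int(1-|x-y|^2)\,d\mu_j(y)=1-|x-c_j|^2-\Var(\mu_j)
$$
is nonnegative on $\spt\mu$. For $i\ne j$, its $\mu_i$-average is
$$
g_{ij}=1-|c_i-c_j|^2-\Var(\mu_i)-\Var(\mu_j)\in[0,L].
$$
We also have
$$
2(x-c_i)\cdot(c_i-c_j)=g_{ij}-g_j(x)+\Var(\mu_i)-|x-c_i|^2.
$$
Therefore $\int|(x-c_i)\cdot(c_i-c_j)|\,d\mu_i\le L+2\rho D_i$. The $n$ vectors $c_i-c_j$, $j\ne i$, lie within $2\rho$ of the basis $x_i-x_j$. So for small $\rho$ we get $D_i\le C(L+\rho D_i)$, and then
$$
D_i\le CL,\qquad0\le1-|c_i-c_j|^2\le CL\quad(i\ne j).
$$
Let $A$ be the linear map with $A(x_i-x_0)=c_i-c_0$ for all $i$. By polarization $\|A^TA-\Id\|\le CL$, so the orthogonal factor $O$ in the polar decomposition of $A$ has $\|A-O\|\le CL$. The points $y_i:=c_0+O(x_i-x_0)$ are thus the vertices of a unit $n$-simplex, with $|y_i-c_i|\le CL$. Let $\bar y$ be their centroid and $\Omega'$ their Reuleaux simplex.

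Since $g_j\ge0$, every $x\in\spt\mu$ has $|x-y_j|\le1+CL$ for all $j$. As $|\bar y-y_j|=r_n<1$, there is $\lambda\in[0,1]$ with $\lambda\le CL$ such that $(1-\lambda)x+\lambda\bar y\in\Omega'$ for all $x\in\spt\mu$. Define $T:\spt\mu\to\Omega'$ by
$$
T(x)=\begin{cases}y_i&\text{if }x\in B_i,\\(1-\lambda)x+\lambda\bar y&\text{if }x\in Z:=\spt\mu\setminus\bigcup_iB_i.\end{cases}
$$
Then $\mu(Z)<\rho$, $|T(x)-x|\le CL$ on $Z$, and $\int|T(x)-x|\,d\mu\le CL$.

We split $E_p(T_\#\mu)-E_p(\mu)$ according to the positions of the two points. Pairs in different balls contribute at least $L/(8(n+1)^2)$, because $1-r^p\ge\frac12(1-r^2)$ on $[0,1]$. Pairs in the same ball $B_i$ lose at most $2D_i(2\rho)^{p-1}$. Pairs with a point in $Z$ lose at most $C\rho L$, because $r^p$ is Lipschitz on $[0,2]$. Since $p>1$, for small $\rho$ we obtain
$$
E_p(\mu)+\frac L{16(n+1)^2}\le E_p(T_\#\mu)\le\frac n{n+1},
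$$
where the last step is Proposition~\ref{P:Reuleaux}(b). If $E_p(\mu)=\frac n{n+1}$, then $L=0$, so $\mu=T_\#\mu$. The same proposition then shows that $\mu$ is uniform on $y_0,\dots,y_n$.

(b) The points at unit distance from $x_2,\dots,x_n$ form a circle through $x_0$ and $x_1$. Let $z$ be the midpoint of the shorter arc between them, and let $r=|z-x_0|=|z-x_1|$. The angle at $z$ is at least a right angle, so $2r^2\le1$ and $z\in\Omega$. For $x=z$, equality holds in \eqref{relation}, hence in \eqref{arc} with $s=r$. This says $r^{p_n}=\frac12$. For $p<p_n$ we therefore have
$$
\sum_i|z-x_i|^p=n-1+2r^p>n.
$$
So $E_p\big((1-\epsilon)\nu+\epsilon\delta_z\big)$ has positive derivative at $\epsilon=0$. These measures belong to $\cD_n$ and tend to $\nu$ as $\epsilon\downarrow0$.
\end{proof}

\subsection{Jung's theorem for H\"older images}

We use the following part of \cite[Theorem 1.1(b)]{LM}: the largest variance of a probability measure on a nonempty compact subset of $\R^m$ is $R^2$, where $R$ is the radius of the smallest closed ball containing that set.

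\begin{proof}[Proof of Theorem \ref{T:Holder}]
(a) Let $R$ be this radius for $\Phi(K)$. Since $\Phi$ is continuous and $K$ is compact, every probability measure on $\Phi(K)$ is the image of one on $K$. So for some $\sigma\in\cP(K)$,
$$
2R^2=\iint|\Phi(x)-\Phi(y)|^2\,d\sigma(x)\,d\sigma(y)\le E_{4/3}(\sigma)\le2r_n^2,
$$
by Theorem~\ref{T:main}. If $R=r_n$, the second inequality makes $\sigma$ a balanced simplex of unit diameter, and the first then gives \eqref{both}.

(b) We may assume $K=\spt\mu$. If $o$ is the center of the smallest ball containing $\Phi(K)$, then by (a),
$$
\Var_V(\Phi_\#\mu)\le\int v(|\Phi(x)-o|)\,d\mu(x)\le v(r_n).
$$
Suppose equality holds. Then $|\Phi-o|=r_n$ on $K$, and (a) provides points satisfying \eqref{both}. Put $z_i=\Phi(x_i)$, with centroid $\bar z$. The average of $|z_i-o|^2$ is $r_n^2+|\bar z-o|^2$, so $\bar z=o$. For every $x\in K$, Proposition~\ref{P:Reuleaux}(a) now gives
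$$
n=2(n+1)r_n^2=\sum_i|\Phi(x)-z_i|^2\le\sum_i|x-x_i|^{4/3}\le\sum_i|x-x_i|^{p_n}\le n.
$$
Since $p_n<4/3$, each $|x-x_i|$ is $0$ or $1$, and one of them is $0$. Thus $\mu=\sum m_i\delta_{x_i}$.

For any measure of this form on points satisfying \eqref{both}, equality holds exactly when $\bar z$ minimizes the convex function $z\mapsto\sum m_iv(|z_i-z|)$. This means that $\sum m_is_i(z_i-\bar z)=0$ for some $s_i\in[v'_-(r_n),v'_+(r_n)]$. The linear relations among the vectors $z_i-\bar z$ are those with all coefficients equal. So the condition is that the intervals $[m_iv'_-(r_n),m_iv'_+(r_n)]$ have a common point, which is \eqref{masses}.
\end{proof}

\end{document}
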